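# THE ROUND COMPLEXITY OF DISTRIBUTED NON-SMOOTH NON-CONVEX OPTIMIZATION: ARBITRARY PROTOCOLS AND GENERAL COMPRESSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In distributed non-smooth convex optimization, local computation can replace most of the communication. We prove that without convexity it cannot. Suppose that two workers know their Lipschitz losses completely, have unlimited computing power, and exchange messages whose length is exponential in a power of the dimension. In high dimension, they still need $\Omega(\epsilon^{-3}\delta^{-1})$ rounds to find a $(\delta,\epsilon)$-stationary point of the average loss. This is the cost of communicating after every gradient of the optimal single-node method. The bound holds for *all* randomized protocols, with no oracle, span or zero-respecting assumption. We also give a matching method: under heterogeneity $\zeta$, the optimal number of rounds is $\Theta(\zeta^2\epsilon^{-3}\delta^{-1})$, and it is attained together with the optimal single-node query complexity. Finally, we show that the factor $\omega^{-1}$ paid by existing methods for general $\omega$-contractive compressors is necessary, as is the spectral-gap factor paid by decentralized methods.

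## 1 INTRODUCTION

This paper concerns the distributed problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f^i(x),\tag{1}$$

where worker $i$ holds the loss $f^i$, which is Lipschitz but need not be smooth or convex. The goal is a $(\delta,\epsilon)$-stationary point of $f$ (Goldstein, 1977; Zhang et al., 2020).

On one node, the online-to-non-convex (O2NC) conversion finds such a point with $O(\epsilon^{-3}\delta^{-1})$ stochastic gradients, which is optimal (Cutkosky et al., 2023; Kornowski, 2026). Its distributed versions communicate as often as they compute. With a compressor of quality $\omega$, Anonymous (2027) uses $O(\omega^{-1}\epsilon^{-3}\delta^{-1})$ rounds. On a network, Chen et al. (2026) use $\tilde O(\epsilon^{-3}\delta^{-1})$ rounds divided by the square root of the spectral gap.

Query lower bounds do not show that any of this communication is needed, and the convex case suggests that it is not. There, accuracy $\epsilon$ costs $\epsilon^{-2}$ subgradients but only $\epsilon^{-1}$ rounds (Arjevani & Shamir, 2015; Scaman et al., 2018; Lan et al., 2020). We therefore ask *whether local computation can save communication in non-smooth non-convex optimization*.

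We show that, for general losses in high dimension, it saves at most a constant factor. Every protocol needs $\Omega(\epsilon^{-3}\delta^{-1})$ rounds, however the workers compute and encode their messages. The proof reduces pointer jumping on a tree to (1), while spending only $O(\delta\epsilon^3)$ of function value per pointer. The difficulty is that $\epsilon^{-2}$ consecutive pointers must fit into one ball of radius $\delta$, together with every false branch that a worker cannot rule out alone. A single small gradient in that ball would make its center stationary. We construct two penalties, each depending on one worker's input, whose sum has a common descent direction on the whole ball.

We then identify what local computation does achieve. When the losses differ by $\zeta$-Lipschitz functions, a sliding variant of O2NC needs only $O(\zeta^2\epsilon^{-3}\delta^{-1})$ rounds, with no loss in query complexity. Our lower bound shows that this is optimal.

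The reduction also covers two other communication models. For general contractive compressors, it shows that the rate of Anonymous (2027) cannot be improved. For decentralized optimization, it matches the bound of Chen et al. (2026) up to logarithmic factors. To our knowledge, these are the first tight round lower bounds for $(\delta,\epsilon)$-stationarity, even for restricted classes of algorithms.

## 2 RELATED WORK

Zhang et al. (2020) give the first finite-time guarantees for $(\delta,\epsilon)$-stationarity. Cutkosky et al. (2023) obtain the optimal stochastic rate. Kornowski (2026) shows that exact gradients do not improve it, and Xia & Yuan (2026) prove the corresponding zeroth-order lower bound. All of these lower bounds count queries to one function. If a worker knows that function, no communication is needed.

Distributed upper bounds have been obtained for networks (Sahinoglu & Shahrampour, 2024; Chen et al., 2026; Wan et al., 2026) and for compressed communication (Anonymous, 2027). The last work is our starting point. It combines O2NC with the compressed online method of Yang et al. (2026), and does not address whether its dependence on $\omega$ is necessary.

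Round lower bounds in optimization usually divide a chain-like function between two workers and restrict the algorithm to a span, zero-respecting or oracle model. This has been done for convex losses (Arjevani & Shamir, 2015; Scaman et al., 2018; Islamov et al., 2025) and for smooth non-convex losses (Lu & De Sa, 2021; Huang et al., 2022). With smoothness $\epsilon/\delta$, the smooth chains give only $\Omega(\epsilon^{-1}\delta^{-1})$ rounds for our problem. We gain a factor of $\epsilon^{-2}$ and remove the restriction on the algorithm.

Appendix A describes the techniques that we borrow.

## 3 TECHNICAL BACKGROUND

This section states the assumptions, the communication model, and the discrete problem behind our lower bound.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $a_+=\max\{a,0\}$, and $\mathrm{clip}(a;l,u)=\min\{u,\max\{l,a\}\}$. Unspecified constants are universal.

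**Assumption 1** The initial point $x_0$ satisfies $f(x_0)-\inf f\le\Delta$.

**Assumption 2** Each $f^i$ is $G$-Lipschitz and has an unbiased stochastic gradient with $\mathbb E\|\nabla f^i(x;\xi)\|^2\le G^2$.

**Assumption 3** The function $f-f^1$ is $\zeta$-Lipschitz.

**Definition 1** Let $\partial_\delta f(x)$ be the convex hull of the Clarke subgradients of $f$ at points within distance $\delta$ of $x$. Let $\|\nabla f(x)\|_\delta$ be the least norm of its elements. The point $x$ is $(\delta,\epsilon)$-stationary if $\|\nabla f(x)\|_\delta\le\epsilon$.

**Definition 2** In an *$\ell$-bit protocol*, worker $i$ knows all of $f^i$. All parties have shared randomness and unlimited computing power. In each round, the workers send at most $\ell$ bits in total to a server, which may reply at any length. A designated party outputs $\hat x$.

Some limit on message length is necessary, since a worker could otherwise send its loss.

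**Assumption 4** The compressor satisfies $\mathbb E\|\mathcal C(x)-x\|^2\le(1-\omega)\|x\|^2$ for all $x$.

**Example.** The *erasure compressor* returns $x$ with probability $\omega$ and $0$ otherwise, using one coin per round for all workers. It satisfies Assumption 4.

**Pointer jumping.** Consider the complete $b$-ary tree of depth $N$. A non-root node has *type* 1 if its depth is odd, and type 2 otherwise. For each node whose children have type $i$, the *table* of player $i$ selects one child. Following both tables from the root gives the *true path*. Its nodes are *true*, and all other nodes are *false*. The following bound is a standard consequence of round elimination; we include its proof in Appendix C.1.

**Lemma 1** *Let the tables be uniform and independent. Suppose that the players alternately send $m\le N-2$ messages of at most $\ell$ bits, starting with player 2. Then either player identifies the true leaf with probability at most $1/b+m\sqrt{\ell/b}$.*

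## 4 MAIN RESULTS

We first present the lower bound, then a method that attains it, and finally the consequences for compression. Throughout, let

$$\Gamma=\frac{G^2}{\epsilon^2}\min\Big\{\frac{\Delta}{\delta\epsilon},\frac{G^2}{\epsilon^2}\Big\}.$$

### 4.1 A Lower Bound for Arbitrary Protocols

We assign a nearly orthogonal direction to each node of the tree. The loss will decrease when $T\asymp\epsilon^{-2}$ consecutive true coordinates rise together. A player can push up the correct child of a node, but it cannot tell whether that node is true. If it pushes below all active nodes, the Lipschitz constraint dilutes the push on the true one.

We resolve this in three steps.

1. Each player pushes its selected child until the child's coordinate exceeds $\beta$ times the mass in the sibling subtrees. A false branch that dilutes one player's push therefore creates a comparable true push for the other player.
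2. Once a child dominates, the other player discards the sibling subtrees. A false child may also dominate and hide the true subtree. We undo this hiding $\beta$ times more slowly than we push, so descent survives.
3. We chain $K$ such windows of depth $T$. Each window carries a term that bounds all later penalties, so switching windows raises the loss by only $O(T^{-1/2})$.

This gives the following reduction.

**Proposition 1** *There are constants $L,C_0\ge1$ with the following property. Let $1\le K\le T$, $b\ge3$ and $d\ge C_0T^{15}\log b$, and consider the tree of depth $KT$. There are unit vectors $a_w\in\mathbb R^d$, one for each non-root node and independent of the tables, and $6L$-Lipschitz functions $\varphi_1,\varphi_2$, where $\varphi_i$ depends only on table $i$, such that $\varphi=(\varphi_1+\varphi_2)/2$ satisfies:*

1. *$\varphi(0)-\inf\varphi\le C_0K/\sqrt T$.*
2. *If $\|\nabla\varphi(x)\|_\delta<1/(16\sqrt T)$ for $\delta=1$, then the true leaf is the unique leaf maximizing $\langle a_w,x\rangle$.*

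Combining it with Lemma 1 gives our main result.

**Theorem 1** *There are constants $c,C>0$ such that the following holds. Let $n\ge2$, $\ell\ge1$, $\epsilon\le cG$, $\Delta\ge C\delta\epsilon$ and $d\ge C(G/\epsilon)^{30}\log(\ell G/\epsilon)$. There is a distribution over losses satisfying Assumptions 1 and 2, with exact gradients, on which every $\ell$-bit protocol with at most $c\Gamma$ rounds has*

$$\Pr\big[\|\nabla f(\hat x)\|_\delta\le2\epsilon\big]\le1/8.$$

*In particular, $\mathbb E\|\nabla f(\hat x)\|_\delta>\epsilon$.*

**Remark 1** For $\Delta\le G^2\delta/\epsilon$, the bound is $\Omega(G^2\Delta\epsilon^{-3}\delta^{-1})$. This is also the range of the query lower bound of Cutkosky et al. (2023), and it contains any fixed $G,\Delta,\delta$ once $\epsilon$ is small. For $d$ polynomial in $G/\epsilon$, the messages may have $2^{\sqrt d}$ bits. The theorem thus covers finite-precision methods that use local steps, proximal steps, minibatches or Hessians.

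### 4.2 A Matching Method

The hard losses in Theorem 1 differ greatly from each other. When the losses are similar, worker 1 can run O2NC on $f^1$ and correct for $f-f^1$ only occasionally. Algorithm 1 does this with an online form of gradient sliding (Lan, 2016). Its inner steps are attracted to a center, and each correction moves that center.

Let $f^i_\rho(x)$ be the average of $f^i$ over the ball of radius $\rho$ around $x$. A stochastic gradient of $f^i$ at a uniform point of this ball is a stochastic gradient of $f^i_\rho$. Let $\Pi_D$ be the projection onto the ball of radius $D$ around the origin.

**Algorithm 1** Sliding O2NC

Set $h=x_0$. For each epoch $k=1,\dots,K$, set $\bar x_k=h$ and $w_1=c_1=0$. Then, for each block $j=1,\dots,J$:

1. For $t=(j-1)H+1,\dots,jH$, worker 1 draws $r_t$ uniformly from $[0,1]$, sets $x_t=h+r_tw_t$, and replaces $h$ by $h+w_t$. It takes a stochastic gradient $g_t$ of $f^1_\rho$ at $x_t$ and sets
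$$w_{t+1}=\Pi_D\Big(\frac{Hw_t+c_j-\eta g_t}{H+1}\Big).$$
2. Worker 1 draws a uniform index $t_j$ from this block, and $x_{t_j}$ is broadcast.
3. Each worker $i$ sends the mean $\bar g^i$ of $H$ fresh stochastic gradients of $f^i_\rho$ at the broadcast point.
4. Worker 1 receives $s_j=\frac1n\sum_i\bar g^i-\bar g^1$ and sets $c_{j+1}=\bar w_j-\eta s_j$, where $\bar w_j$ is the mean of $w_t$ over the block.

Return a uniformly chosen $\bar x_k$.

**Theorem 2** *Let Assumptions 1–3 hold with $\epsilon\le\zeta\le G$ and $\Delta\ge\delta\epsilon$. Set*

$$K=\Big\lceil\frac{12\Delta}{\delta\epsilon}\Big\rceil,\quad J=\Big\lceil\Big(\frac{36\zeta}{\epsilon}\Big)^2\Big\rceil,\quad H=\Big\lceil\frac{G^2}{\zeta^2}\Big\rceil,\quad D=\frac{\delta}{2JH},\quad \eta=\frac{D}{\zeta\sqrt J},\quad \rho=\frac{\delta\epsilon}{2G}.$$

*Algorithm 1 ensures $\mathbb E\|\nabla f(\hat x)\|_\delta\le\epsilon$ with $O(\zeta^2\Delta\epsilon^{-3}\delta^{-1})$ rounds and $O(G^2\Delta\epsilon^{-3}\delta^{-1})$ gradients per worker. Messages of $O(d\log(dKG/\epsilon))$ bits suffice.*

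**Remark 2** Losses that are $\zeta/2$-Lipschitz satisfy Assumption 3, so Theorem 1 applies with $\zeta/2$ in place of $G$. Under its conditions, with $\Delta\le\zeta^2\delta/\epsilon$ and messages long enough for Theorem 2, the optimal number of rounds is $\Theta(\zeta^2\Delta\epsilon^{-3}\delta^{-1})$.

### 4.3 General Compressors

Suppose now that, in each round, every party transmits one vector through the compressor. For the lower bound, the workers' vectors may be arbitrary, provided that they have finite precision, with at most $\ell$ bits in total per round.

**Theorem 3** *(a) Under the conditions of Theorem 1, every method using the erasure compressor needs $\Omega(\Gamma/\omega)$ rounds to ensure $\mathbb E\|\nabla f(\hat x)\|_\delta\le\epsilon$, even if the server's replies are uncompressed.*

*(b) Under the conditions of Theorem 2, for any compressor satisfying Assumption 4, $\tilde O(\omega^{-1}\zeta^2\Delta\epsilon^{-3}\delta^{-1})$ rounds and $O(G^2\Delta\epsilon^{-3}\delta^{-1})$ gradients per worker suffice.*

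**Remark 3** Part (a) shows that the $O(\omega^{-1}\epsilon^{-3}\delta^{-1})$ rounds of Anonymous (2027, Theorem 6) are jointly optimal in $\omega$, $\epsilon$ and $\delta$ over contractive compressors. Part (b) shows that only the heterogeneous part of the loss needs to pay for compression.

## 5 EXTENSION TO DECENTRALIZED OPTIMIZATION

We now remove the server. The workers are the vertices of a graph, and in each round they send at most $\ell$ bits to each neighbor. If the two tables are placed at opposite ends of a path, every pointer must cross the network.

**Theorem 4** *Let the graph be a path on $n=3m$ vertices, and assume the conditions of Theorem 1 with $n\ell$ in place of $\ell$. Every protocol needs $\Omega(n\Gamma)$ rounds to ensure $\mathbb E\|\nabla f(\hat x)\|_\delta\le\epsilon$.*

**Remark 4** The spectral gap of this path is $\Theta(n^{-2})$. Hence the bound $\tilde O(\mathrm{gap}^{-1/2}\epsilon^{-3}\delta^{-1})$ of Chen et al. (2026) is optimal up to logarithmic factors.

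## 6 CONCLUSION

We determined the number of rounds needed for $(\delta,\epsilon)$-stationarity in high dimension, over all protocols. For general Lipschitz losses it has the same order as the single-node query complexity, unlike in the convex case. Similarity between the losses reduces it by the factor $\zeta^2/G^2$. In the worst case, general compressors and sparse networks multiply it by the factors that existing methods already pay.

## A ADDITIONAL DISCUSSIONS ON RELATED WORK

Pointer jumping is the classical source of round lower bounds (Nisan & Wigderson, 1993). Our proof of Lemma 1 follows the round elimination argument of Miltersen et al. (1998) and Sen & Venkatesh (2008). Babichenko et al. (2019) prove communication lower bounds for local optima of a sum of two functions on a graph. Their setting is discrete and has no analogue of the margin that we must maintain on a whole ball.

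The staggered thresholds in (4) adapt the function of Nemirovski (1994). Confining the variable to preserve near-orthogonality follows Carmon et al. (2020). The erasure compressor is used for lower bounds by Yang et al. (2026), following Huang et al. (2022). Placing the losses at the ends of a path follows Scaman et al. (2018).

## B LIMITATIONS AND FUTURE WORK

We have not optimized the exponent in the dimension requirement, and Theorem 1 does not address low dimension. Its bound stops growing at $\Delta=G^2\delta/\epsilon$. Theorem 3(a) concerns the worst compressor in the contractive class, so particular compressors may permit better rates. The paper contains no experiments.

## C PROOF OF THEOREMS

### C.1 Proof of Lemma 1

We use induction on $m$, proving the claim whenever the first speaker is the player who does not select the root's child. If $m=0$, the leaf depends on a uniform choice unknown to the player who answers. The success probability is then at most $1/b$.

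For $m\ge1$, fix the randomness by averaging. Let $Y_1,\dots,Y_b$ be the first speaker's tables in the subtrees of the root, and let $Z$ be the first message. The $Y_j$ are independent, so $\sum_jI(Y_j;Z)\le2\ell$ nats.

We solve an instance of depth $N-1$ as follows. The players publicly sample the root's choice $j$ and, independently, $Z$ from its marginal law. They place their instance in subtree $j$. The first speaker completes its table conditionally on $(Y_j,Z)$, or arbitrarily if this pair is impossible. The other player completes its table uniformly. They then continue from the second message.

By Pinsker's and Jensen's inequalities, this experiment is within total variation distance $\frac1b\sum_j\sqrt{I(Y_j;Z)/2}\le\sqrt{\ell/b}$ of the original one. The induction hypothesis applies to the new protocol. ∎

### C.2 Construction for Proposition 1

Set

$$\gamma=T^{-1/2},\quad R=15,\quad\beta=1200,\quad M=100\beta R,\quad\tau=\gamma^3,\quad\theta=\frac{\gamma^4}{8\beta}.$$

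Thus $\tau=8\beta\sqrt T\theta$. We first define functions of a vector $z$ with one coordinate for each non-root node. Appendix C.5 transfers them to $\mathbb R^d$.

**Local quantities.** A *checkpoint* is a node whose depth is a multiple of $T$. Put $y_c=\gamma z_c$ at non-root checkpoints and $y_c=z_c$ elsewhere. The *mass* of a set $\mathcal U$ of nodes is

$$\Big(\sum_{w\in\mathcal U}(|y_w|-\theta)_+^2\Big)^{1/2}.$$

Let $\mathrm{Off}(c)$ consist of the siblings of $c$ and all their descendants. Let $\nu_c$ be its mass, $m_c$ the mass of the proper descendants of $c$, and $s_c$ the maximum of $y$ over the siblings of $c$. Define

$$\psi_c=(\beta\nu_c-y_c-\theta)_+,\qquad D_c=3(y_c-s_c/\beta)_+,\qquad\lambda_c=\big(2\beta m_c-\gamma\,\mathrm{clip}(z_c+R;0,4R)\big)_+,\tag{2}$$

where $\lambda_c$ is used only at checkpoints.

**One window.** Fix a checkpoint $v$ that is not a leaf, and a player $i$. An *$i$-path* is a downward path $\pi=(\pi_1,\dots,\pi_T)$, starting at a child of $v$, whose nodes of type $i$ are selected by table $i$.

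Every node $c$ that lies on some $i$-path carries the *entry* $\psi_c$ if it has type $i$, and the entry $\lambda_c$ if it is a checkpoint. Let $E_c$ be the Euclidean norm of the entries carried by nodes of $\mathrm{Off}(c)$. Note that $E_c=0$ when $c$ has type $i$. Put $\kappa(E,D)=\min\{E,2(E-D)_+\}$ and

$$\Psi(\pi)^2=\sum_{\text{entries }e\text{ on }\pi}e^2+\sum_{t=1}^T\kappa(E_{\pi_t},D_{\pi_t})^2,\qquad P_{i,v}=\min_{i\text{-paths }\pi}\Psi(\pi).\tag{3}$$

Next, let $g_c=y_c-s_c$. Put $\hat g_c=g_c$ if $c$ has type $i$, and $\hat g_c=\max\{g_c,2\tau\}$ otherwise. Define

$$S_{i,v}=\mathrm{clip}\Big(\min_{i\text{-paths }\pi}\ \max_{t\le T}\{-4\tau t-\hat g_{\pi_t}\};\,-5\gamma R,\,0\Big).\tag{4}$$

Finally, with $c$ ranging over the descendants of $v$ exactly $T$ levels below it, define

$$U_v=-\gamma\max_c\,\mathrm{clip}\big(\min\{z_c+R,\,m_c-R\};0,4R\big),\qquad F_{i,v}=50\min\{P_{i,v},M\}+S_{i,v}+2U_v.$$

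**All windows.** For $1\le k\le K$, let $p_k$ and $p_k'$ be the largest and second largest coordinates of $z$ at depth $kT$. Let $\hat v_k$ attain $p_k$, and let $\hat v_0$ be the root. Put

$$\vartheta_k=\frac{\pi}{4R}\,\mathrm{clip}(p_k-p_k'-4R;0,2R),\qquad\chi_k=\sin^2\vartheta_k,$$

$$V_i=\sum_{k=1}^K(1-\chi_k)\Big(\prod_{j<k}\chi_j\Big)F_{i,\hat v_{k-1}},\qquad W=-\gamma\sum_{k=1}^K\mathrm{clip}(p_k-R;0,8R).$$

The node $\hat v_{k-1}$ is unique whenever its term has positive weight.

Let $\mathcal B_i$ be the box given by $z_w\ge-\theta$ for all $w$, and $z_w\le\theta$ whenever the path from the root to $w$ violates table $i$. Let $Q_i$ be the distance from $z$ to $\mathcal B_i$, and $Q$ the distance to $\mathcal B_1\cap\mathcal B_2$. Comparing coordinates gives $Q\le Q_1+Q_2$. Set

$$\Phi_i=V_i+300W+\Lambda Q_i,$$

where the constant $\Lambda$ is fixed after Lemma 5. The function $\Phi_i$ depends only on table $i$.

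We call $z$ *near* if $Q(z)<14$. In that case every coordinate exceeds $-R$, every false coordinate is below $R$, and the false nodes have mass less than $R$.

A dot denotes the upper right derivative along a direction $h$. The derivative of a minimum is at most that of any term attaining it.

### C.3 Analysis of One Window

**Lemma 2** *We have $P_{i,v}\le2\beta m_v$. If $c$ lies on an $i$-path and $c'$ is a sibling of $c$, then*

$$\kappa(E_c,D_c)\le6\psi_c+8\theta,\qquad D_{c'}\le3\psi_c/\beta+4\theta.$$

*Proof.* Call $\mathrm{Off}(c)\cup\{c\}$ the *footprint* of the entry $\psi_c$, and call the set of proper descendants of $c$ the footprint of $\lambda_c$. For fixed $i$ and $v$, the footprints are disjoint. Indeed, for an entry $\psi_c$, the set $\mathrm{Off}(c)$ consists of the nodes whose path from $v$ first violates table $i$ at the parent of $c$.

Each entry is at most $2\beta$ times the mass of its footprint. This gives $E_c\le2\beta\nu_c$. Since $\kappa(E,D)\le E$, it also gives $P_{i,v}\le2\beta m_v$.

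Every sibling satisfies $y_{c'}\le\nu_c+\theta$. Hence

$$E_c-D_c\le2\beta\nu_c-3y_c+3(\nu_c+\theta)/\beta\le3\psi_c+4\theta,$$

which proves the bound on $\kappa$. As $s_{c'}\ge y_c$, we also have

$$D_{c'}\le\tfrac3\beta(\beta\nu_c-y_c+\beta\theta)_+\le3\psi_c/\beta+4\theta.\qquad∎$$

For the rest of this subsection, $v$ is true and is omitted from subscripts. Let $c_1,\dots,c_T$ be the next true nodes, and write

$$\lambda=\lambda_{c_T},\qquad\sigma^2=\lambda^2+\sum_t\psi_{c_t}^2.$$

A *raising direction* increases each $y_{c_t}$ at a rate in $[0,1]$ and fixes all other coordinates. It leaves $\nu_{c_t}$, $s_{c_t}$ and $m_{c_T}$ unchanged. At a near point, the disjointness of the sets $\mathrm{Off}(c_t)$ gives

$$\Big(\sum_t\psi_{c_t}^2\Big)^{1/2}\le(\beta+1)Q\le2\beta R.\tag{5}$$

**Lemma 3**

*(a) We have $P_i\le6\sigma+\tau$. Along a raising direction, $\dot P_i\le6/\beta$.*

*(b) Suppose that $\sigma\ge\tau$, and that a raising direction decreases each positive member of $\{\psi_{c_1},\dots,\psi_{c_T},\lambda\}$ at rate 1. Then $\dot P_1+\dot P_2\le-1/14+12/\beta$.*

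*(c) At a near point, $\min\{P_1,M\}+\min\{P_2,M\}\ge2\min\{\lambda,M\}-2\tau$.*

*Proof.* (a) The true path is an $i$-path. Lemma 2 therefore gives $P_i\le6\sigma+8\theta\sqrt T\le6\sigma+\tau$.

Fix a minimizer $\pi$ in (3). Along a raising direction, entries at true nodes do not increase. Entries at false nodes are constant, because a false node of type $i$ on an $i$-path has a false parent.

Consider the $\kappa$-terms. If $\pi_t$ is true, then $E_{\pi_t}$ is constant and $D_{\pi_t}$ does not decrease. If the parent of $\pi_t$ is false, both are constant. Hence only the term at the first false node $c'$ of $\pi$, if there is one, can increase. There, $E_{c'}$ does not increase and $D_{c'}$ decreases at rate at most $3/\beta$. That term grows at rate at most $6/\beta$, so $\dot P_i\le6/\beta$.

(b) Say that player $i$ *hides* if such a node $c'$ exists and $E_{c'}\le2D_{c'}$. Its true entries in $\mathrm{Off}(c')$ are then *hidden*. All its other true entries are *visible*. By Lemma 2 and $\sigma\ge8\beta\theta$, the hidden entries have norm at most

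$$2D_{c'}\le6\sigma/\beta+8\theta\le7\sigma/\beta.\tag{6}$$

If $c'$ exists but the player does not hide, then $\kappa(E_{c'},D_{c'})=E_{c'}$ in a neighborhood, and we expand $E_{c'}^2$ into its entries. In every case, each visible entry thus appears as a separate square in $\Psi(\pi)^2$.

Let $\sigma_i$ be the norm of the visible entries. Then $P_i\ge\sigma_i$. The sum of these entries is at least $\sigma_i$, so for $\sigma_i>0$,

$$\dot P_i\le-\sigma_i/P_i+6/\beta.$$

Every component of $\sigma$ is an entry of at least one player. By (6), $\sigma^2\le\sigma_1^2+\sigma_2^2+2(7\sigma/\beta)^2$, so some $\sigma_i$ is at least $\sigma/2$. Since $P_i\le7\sigma$, part (b) follows, using (a) for the other player.

(c) If $\sigma<\tau$, the right side is negative. Assume that $\sigma\ge\tau$. If neither player hides, then $P_1,P_2\ge\lambda$. If one hides, then $\lambda$ is a hidden entry, so (6) gives $2\lambda\le\sigma/2\le\max_iP_i$. Lemma 2 and (5) also give $\lambda\le2D_{c'}\le12R+1$, so $2\lambda\le M$. ∎

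Along any raising direction, $\dot S_i\le1$ and $\dot U\le0$. Since $50\cdot12/\beta=1/2$, Lemma 3(a) yields

$$\dot F_1+\dot F_2\le5/2+4\dot U\le5/2.\tag{7}$$

**Lemma 4** *Let $z$ be near, with $z_{c_T}<3R$. Consider a raising direction with rate 1 at every $c_t$ such that $z_{c_t}\le\beta R$. Then $\dot F_1+\dot F_2\le-1/2$.*

*Proof.* We distinguish three cases.

*Case 1: $m_{c_T}\ge5R$.* False checkpoints have $m_c<R$ and contribute zero to the maximum in $U$. Hence $U=-\gamma(z_{c_T}+R)$ and $\dot U=-1$. Now apply (7).

*Case 2: $m_{c_T}<5R$ and $\sigma\ge\tau$.* By (5), $\sigma\le12\beta R$, so $P_i<M$. If $\psi_{c_t}>0$, then $z_{c_t}\le\beta R$, so $\psi_{c_t}$ decreases at rate 1. So does $\lambda$ if it is positive, because $-R<z_{c_T}<3R$. Lemma 3(b) gives

$$\dot F_1+\dot F_2\le-50/14+1/2+2<-1/2.$$

*Case 3: $\sigma<\tau$.* The $P$-terms contribute at most $1/2$, so it suffices to prove $\dot S_1+\dot S_2\le-1$. From $\psi_{c_t}<\tau$ and $s_{c_t}\le\nu_{c_t}+\theta$, we get $g_{c_t}>-2\tau$. Every sibling $c'$ of $c_t$ then has $g_{c'}\le-g_{c_t}<2\tau$.

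An $i$-path can leave the true path only at a level $t$ of the other type. Its term in (4) at that level is $-4\tau t-2\tau$. This is at least every term of the true path at levels $t$ and later. The true path therefore attains the minimum in (4).

Its value is negative. Since $g_{c_T}<4\gamma R$, the value also exceeds $-4\tau T-4\gamma R>-5\gamma R$, so the clipping is inactive. A level with $z_{c_t}>\beta R$ cannot attain the maximum.

Consequently $\dot S_i\le0$. Moreover, $\dot S_i\le-1$ unless the maximum is attained at a level $t$ of the other type with $g_{c_t}<2\tau$. In that event,

$$S_{3-i}\ge-4\tau t-g_{c_t}>S_i.$$

This cannot happen for both players. ∎

### C.4 Analysis of All Windows

Fix an integer $q\ge KT$. Call a coordinate *large* if its absolute value exceeds $\theta$. Let $\|h\|_*$ be the greatest Euclidean norm of at most $4q$ coordinates of $h$.

**Lemma 5** *On the set of vectors with at most $2q$ large coordinates, $Q_i$ and $Q$ are 1-Lipschitz for $\|\cdot\|_*$, and $V_i+300W$ is $L_0$-Lipschitz for a universal constant $L_0$.*

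*Proof.* Take two such vectors at distance $a$. The residuals defining $Q_i$, $Q$ and the masses are coordinatewise 1-Lipschitz, and vanish outside at most $4q$ coordinates. Each residual vector therefore changes by at most $a$ in Euclidean norm. This proves the claims for $Q_i$ and $Q$.

Fix $i$ and $v$. A nonzero entry has a large coordinate in its footprint, so at most $4q$ entries are nonzero at either vector. By (2) and the disjointness of footprints, the vector of entries changes by at most $(2\beta+2)a$.

Along one path, the sets $\mathrm{Off}(\pi_t)$ are disjoint, and $(D_{\pi_t})_t$ changes by at most $6a$. The function $\kappa$ is 2-Lipschitz in each argument. Hence every $\Psi(\pi)$, and so $P_{i,v}$, changes by $O(a)$. The functions $S_{i,v}$ and $U_v$ change by at most $2a$. Thus $F_{i,v}$ is $O(1)$-Lipschitz, and it is also bounded by a constant.

The vectors $(p_k)_k$ and $(p_k')_k$ change by at most $a$. So $W$ changes by at most $\gamma\sqrt K a\le a$.

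The weights in $V_i$ are the probabilities of a first failure at time $k$ in independent trials with success probabilities $\chi_k$. For angles $\vartheta$ and $\tilde\vartheta$, the two product laws have Bhattacharyya coefficient $\prod_k\cos(\vartheta_k-\tilde\vartheta_k)$. Their total variation distance is therefore at most

$$\Big(1-\prod_k\cos^2(\vartheta_k-\tilde\vartheta_k)\Big)^{1/2}\le\|\vartheta-\tilde\vartheta\|=O(a).$$

If $a<R$, any $\hat v_{k-1}$ with positive weight at either vector is the same at both, so $V_i$ changes by $O(a)$. If $a\ge R$, the same conclusion follows from boundedness. ∎

Set $\Lambda=4L_0+2$ and $L=L_0+\Lambda$. Then $\Phi_i$ is $L$-Lipschitz in the sense of Lemma 5.

**Lemma 6** *Let $z^0$ have at most $q$ large coordinates. Suppose that the true leaf is not the unique leaf maximizing $z^0$. Then there is a direction $h$, with at most $q$ nonzero coordinates and $\|h\|\le\sqrt{2T}$, such that*

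$$\dot\Phi_1+\dot\Phi_2\le-1/2\qquad\text{and}\qquad\langle z,h\rangle\le2\beta RT$$

*at every $z$ with at most $q$ large coordinates and $\|z-z^0\|_*<2$.*

*Proof.* *Case 1: $Q(z^0)\ge12$.* Let $z^0+e$ be the projection of $z^0$ onto $\mathcal B_1\cap\mathcal B_2$, and put $h=e/\|e\|$. The vector $e$ is supported on the large coordinates of $z^0$. Lemma 5 gives $Q_i(z+e)\le2$ and $Q_1(z)+Q_2(z)\ge\|e\|-2$. By convexity,

$$\dot Q_1+\dot Q_2\le(6-\|e\|)/\|e\|\le-1/2.$$

Hence $\dot\Phi_1+\dot\Phi_2\le2L_0-\Lambda/2=-1$. The projection moves coordinates toward zero, so $\langle z^0,h\rangle\le0$ and $\langle z,h\rangle\le2$.

In the remaining cases, $Q(z^0)<12$, so $z$ is near. Let $v_j$ be the true node at depth $jT$. By hypothesis, there is a first $k\ge1$ with $z^0_{v_k}\le8R$. For $1\le j<k$ we have $z_{v_j}>7R$, so $\chi_j=1$ and $\hat v_j=v_j$. We use raising directions in the window of $v_{k-1}$. Along them, neither $Q_i$ nor $W$ increases.

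*Case 2: $z^0_{v_k}<2R$.* Then $z_{v_k}<3R$, so $\chi_k=0$ and $V_i=F_{i,v_{k-1}}$ in a neighborhood of $z$. Raise $y_{c_t}$ at rate 1 if $z^0_{c_t}\le\beta R+2$, and at rate 0 otherwise. The checkpoint coordinate of $h$ is $1/\gamma$, so $\|h\|^2\le2T$. Also,

$$\langle z,h\rangle\le T(\beta R+4)+3R\sqrt T\le2\beta RT.$$

Lemma 4 gives the derivative bound.

*Case 3: $2R\le z^0_{v_k}\le8R$.* Raise only $y_{v_k}$, at rate 1. Then $\|h\|=\sqrt T$. As $R<z_{v_k}<9R$, we have $\hat v_k=v_k$, $\dot W=-1$ and $\langle z,h\rangle\le9R\sqrt T$.

Write $F_v=F_{1,v}+F_{2,v}$. Then

$$V_1+V_2=(1-\chi_k)F_{v_{k-1}}+\chi_kV',$$

where $V'$ is a convex combination of zero and the functions $F_{\hat v_j}$ with $j\ge k$. It is constant along $h$. Each $\hat v_j$ with positive weight is true, because a false maximizer would give $p_j-p_j'<2R$ and hence $\chi_j=0$. Since $S,U\le0$ and $m_{v_j}\le m_{v_k}$, Lemma 2 gives

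$$V'\le100\min\{2\beta m_{v_k},M\}.$$

On the other hand, $\lambda\ge2\beta m_{v_k}-4\gamma R$, so Lemma 3(c) gives

$$F_{v_{k-1}}\ge100\min\{2\beta m_{v_k},M\}-400\gamma R-100\tau-26\gamma R.$$

Thus $V'-F_{v_{k-1}}\le433\gamma R$. Using $0\le\dot\chi_k\le1/(\gamma R)$ and (7), we obtain

$$\dot\Phi_1+\dot\Phi_2\le5/2+433-600<-1/2.\qquad∎$$

### C.5 Proof of Proposition 1

Set

$$r=200\beta RLT,\qquad q=\lceil8r^2/\theta^2\rceil,\qquad\mu=\frac1{100Lq\sqrt T}.$$

Then $q=O(T^6)$ and $\mu^{-2}=O(T^{13})$. The tree has at most $2b^{KT}$ nodes. Two independent normalized sign vectors have inner product exceeding $\mu$ in absolute value with probability at most $2e^{-d\mu^2/2}$. For $d\ge C_0T^{15}\log b$, a union bound gives unit vectors with $|\langle a_w,a_{w'}\rangle|\le\mu$ for all $w\ne w'$.

Write $Ax=(\langle a_w,x\rangle)_w$. The Gram matrix of any $4q$ of these vectors has norm at most 2, so $\|Ax\|_*\le\sqrt2\|x\|$. In particular, $Ax$ has at most $q$ large coordinates when $\|x\|\le2r$.

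Define

$$\varphi_i(x)=\Phi_i(A\,\Pi_{2r}x)+B(x),\qquad B(x)=\begin{cases}2L\|x\|^2/r,&\|x\|\le r,\\4L\|x\|-2Lr,&\|x\|>r.\end{cases}$$

The first term is $\sqrt2L$-Lipschitz by Lemma 5, so $\varphi_i$ is $6L$-Lipschitz. At the origin all entries vanish, so $\varphi_i(0)\le0$. Everywhere, $\varphi_i\ge-13\gamma R-2400\gamma RK$. This proves part 1.

For part 2, let $x^0$ be a point at which the true leaf is not the unique maximizing leaf. We exhibit a unit direction along which $\dot\varphi\le-\gamma/16$ throughout the open ball of radius $\sqrt2$ around $x^0$. The same inequality then holds for the inner product of this direction with every gradient in that ball. It passes to limits and convex combinations, which proves the claim.

If $\|x^0\|\ge r+2$, use $-x^0/\|x^0\|$. On the ball, $\dot B\le-3L$, so $\dot\varphi\le-L$.

Otherwise, $\Pi_{2r}$ is the identity on the ball. Apply Lemma 6 to $z^0=Ax^0$, and put $u=\sum_wh_wa_w$. Then

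$$\|u\|\le\sqrt2\|h\|\le2\sqrt T,\qquad\|Au-h\|_*\le\sqrt{4q}\cdot\mu\sqrt q\,\|h\|=2q\mu\|h\|.$$

For $x$ in the ball and small $t>0$, both $Ax+tAu$ and $Ax+th$ have at most $2q$ large coordinates. By Lemma 5, replacing $h$ by $Au$ increases $\dot\Phi_1+\dot\Phi_2$ by at most $4Lq\mu\|h\|\le1/8$.

The gradient of $B$ is $x$ times a scalar in $[0,4L/r]$, and $\langle x,u\rangle=\langle Ax,h\rangle\le2\beta RT$. The two copies of $B$ therefore add at most $1/8$. Hence $\dot\varphi_1+\dot\varphi_2\le-1/4$ along $u$, and $\dot\varphi\le-\gamma/16$ along $u/\|u\|$. ∎

### C.6 Proof of Theorem 1

Let $x_0=0$ and $T=\lfloor(G/(432L\epsilon))^2\rfloor$. Give the loss $\frac{G\delta}{6L}\varphi_1(x/\delta)$ to $\lfloor n/2\rfloor$ workers, and the corresponding multiple of $\varphi_2(x/\delta)$ to as many others. A remaining worker receives zero.

These losses are $G$-Lipschitz. Their average is $\frac{G\delta}{6L}\varphi(x/\delta)$ times a factor in $[2/3,1]$. By Proposition 1, its gap is at most $C_1K\delta\epsilon$ for a constant $C_1$. Choose

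$$K=\min\{T,\lfloor\Delta/(C_1\delta\epsilon)\rfloor\},\qquad N=KT=\Theta(\Gamma),\qquad b=100N^2\ell.$$

Assumption 1 and the dimension condition of Proposition 1 now hold. A point that does not reveal the true leaf has

$$\|\nabla f(x)\|_\delta\ge\frac23\cdot\frac G{6L}\cdot\frac1{16\sqrt T}\ge3\epsilon.$$

Each player simulates its own workers, and both simulate the server and any remaining worker. Each round costs two messages of at most $\ell$ bits. With at most $(N-2)/2$ rounds, Lemma 1 bounds the probability of revealing the leaf by $1/b+N\sqrt{\ell/b}\le1/8$. ∎

### C.7 Proof of Theorem 2

Fix an epoch and let $T=JH$. Condition on a block and its index $t_j$. With exact transmission, $s_j$ has mean $\nabla(f_\rho-f^1_\rho)(x_{t_j})$ and second moment at most $\zeta^2+4G^2/H\le5\zeta^2$. To allow inexact transmission, we use only that

$$\mathbb E\|s_j\|^2\le6\zeta^2\quad\text{and the conditional bias of }s_j\text{ has expected norm at most }\epsilon/6.\tag{8}$$

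**Regret.** The point $w_{t+1}$ minimizes

$$\langle g_t,w\rangle+\frac1{2\eta}\|w-c_j\|^2+\frac H{2\eta}\|w-w_t\|^2$$

over $\|w\|\le D$. Strong convexity and Young's inequality give, for all $\|u\|\le D$,

$$\langle g_t,w_t-u\rangle\le\frac{\eta\|g_t\|^2}{2H}+\frac{\|u-c_j\|^2-\|u-w_t\|^2}{2\eta}+\frac{H+1}{2\eta}\big(\|u-w_t\|^2-\|u-w_{t+1}\|^2\big).$$

The update of the center and Young's inequality give

$$\langle s_j,w_{t_j}-u\rangle\le\frac{\|u-\bar w_j\|^2-\|u-c_{j+1}\|^2+\|w_{t_j}-\bar w_j\|^2}{2\eta}+\eta\|s_j\|^2.$$

Within a block, $\sum_t\|u-w_t\|^2=H\|u-\bar w_j\|^2+\sum_t\|w_t-\bar w_j\|^2$. The last sum does not depend on $u$ and has the same expectation as $H\|w_{t_j}-\bar w_j\|^2$. We sum the first inequality over $t$ and $H$ times the second over $j$. For any $u$ with $\|u\|\le D$, even one chosen in hindsight, this gives

$$\mathbb E\Big[\sum_t\langle g_t,w_t-u\rangle+H\sum_j\langle s_j,w_{t_j}-u\rangle\Big]\le\frac{3HD^2}{2\eta}+\frac{13}2\eta T\zeta^2=\frac{8DT\zeta}{\sqrt J}.\tag{9}$$

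**Conversion.** Put $\hat g=\sum_tg_t+H\sum_js_j$ and $u=-D\hat g/\|\hat g\|$, with $u=0$ if $\hat g=0$. Orthogonality of martingale increments and (8) give

$$\mathbb E\Big\|\hat g-\sum_t\nabla f_\rho(x_t)\Big\|\le G\sqrt T+H\zeta\sqrt{6J}+\frac{T\epsilon}6\le\frac{4T\zeta}{\sqrt J}+\frac{T\epsilon}6.$$

Since $r_t$ is uniform, the expected change of $f_\rho$ over the epoch is $\mathbb E\sum_t\langle\nabla f_\rho(x_t),w_t\rangle$. By (8), this differs by at most $DT\epsilon/6$ from the terms on the left of (9) that do not involve $u$.

The gap of $f_\rho$ is at most $\Delta+G\rho\le2\Delta$, and $DT=\delta/2$. Averaging over the epochs therefore gives, for a uniformly chosen epoch,

$$\mathbb E\Big\|\frac1T\sum_t\nabla f_\rho(x_t)\Big\|\le\frac{4\Delta}{\delta K}+\frac{12\zeta}{\sqrt J}+\frac\epsilon3\le\epsilon.$$

We have $\nabla f_\rho(x)\in\partial_\rho f(x)$ (Lin et al., 2022), and each $x_t$ is within $\delta/2$ of $\bar x_k$. The average above thus belongs to $\partial_\delta f(\bar x_k)$. The method uses $2KJ$ rounds and at most $2KT$ gradients per worker.

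**Transmission.** Send $x_{t_j}-x_0$, whose norm is at most $K\delta$, and let all workers use the same received point. Suppose that this point has root-mean-square error $O(\alpha K\delta)$, and that the transmitted gradients have root-mean-square error $O(\alpha G)$.

The gradients of the smoothed losses are $O(G\sqrt d/\rho)$-Lipschitz (Lin et al., 2022). Hence (8) holds when $\alpha$ is a small constant times $\epsilon^2/(G^2dK)$.

For a finite encoding, first clip $\bar g^i$ at norm $G/\alpha$. This changes its mean by at most $\alpha G$ and does not increase its variance. Rounding to $O(\log(1/\alpha))$ bits per coordinate then gives the required accuracy. ∎

### C.8 Proof of Theorem 3

(a) Reveal the erasure coins as shared randomness. An erased round can then be simulated without communication. In $c\Gamma/(8\omega)$ rounds, more than $c\Gamma$ rounds escape erasure with probability at most $1/8$, by Markov's inequality. Stop the method if this happens. Theorem 1 applies to the stopped protocol, so the original method has $\Pr[\|\nabla f(\hat x)\|_\delta\le2\epsilon]\le1/4$. Its expected error exceeds $\epsilon$.

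(b) Compressing the residual $m$ times transmits a vector $v$ with mean-square error at most $(1-\omega)^m\|v\|^2$ (Huang et al., 2022, Lemma 2). Apply this to every message of Algorithm 1, with $m=\lceil2\omega^{-1}\log(1/\alpha)\rceil$ and $\alpha$ as in Appendix C.7. Then (8) holds. ∎

### C.9 Proof of Theorem 4

Use the losses of Appendix C.6, with $m\ell$ in place of $\ell$. Give the first loss to the first $m$ vertices, the second to the last $m$, and zero to the rest.

Suppose that both players know the states of the middle vertices at some time. During the next $m$ rounds, messages entering the middle from either end cannot depend on the current states at the opposite end. Each player can therefore compute these messages for its own end and send them, using at most $m\ell$ bits. Both players then know the new middle states.

Two messages thus simulate $m$ rounds. As in Appendix C.6, Lemma 1 shows that $\Omega(mN)=\Omega(n\Gamma)$ rounds are necessary. ∎
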